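# Asymptotic normality of spectral tail process estimators without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drees, Segers and Warchoł [J. Econometrics (2018) 205, 508–525] derived a functional central limit theorem for two estimators of the spectral tail process from the entropy theory of cluster functionals. We give a short proof that uses neither entropy nor chaining. Uniformity comes from Lévy's inequality, and one of the original moment conditions is not needed. The same computation covers the multiplier block bootstrap. Three details of the original statement are corrected, and counterexamples show that none of the corrections can be omitted.

## 1 Introduction

Large losses in a financial time series tend to arrive in groups, and a useful model should reproduce the shape of these groups. The extremal index (Leadbetter, 1983) and the extremogram (Davis and Mikosch, 2009) summarize aspects of this shape. The spectral tail process of Basrak and Segers (2009) describes the whole path around an extreme value.

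Extending the work of Drees et al. (2015) on Markov chains, Davis et al. (2018) studied a forward and a backward estimator of the marginal distribution functions of this process. Their main result, Theorem 3.1, is a joint functional central limit theorem. Its proof rests on the theory of Drees and Rootzén (2010), and through it on central limit theorems under entropy conditions. Later treatments of these and related statistics also use such theorems (Drees and Knežević, 2020; Drees and Neblung, 2021), even when the index class is linearly ordered (Kulik et al., 2019, Theorem 2.4).

Our objective is an elementary proof. We keep the usual long and short blocks and simplify the rest in three ways.

1. A monotone block sum is an average of functions with a single jump. Sorting the jumps turns the symmetrized process into a random walk, so Lévy's inequality and one finite partition replace the entropy theory.
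2. The hypothesis that makes the covariances converge already implies the Lindeberg condition. The separate higher-moment hypothesis can therefore be dropped.
3. An integration by parts handles the estimated tail index. No second-order expansion and no limit theorem for a derivative process are needed.

The devices themselves are not new. Symmetrizing, sorting and applying Lévy's inequality is the classical treatment of weighted empirical distribution functions; see Marcus and Zinn (1984). Its extension by convexity, Lemma 4.1, is a form of the known type 2 property of the embedding of functions of bounded variation into bounded functions; compare Pisier and Xu (1987). For integration by parts in empirical processes, see Radulović and Wegkamp (2018). Our covariance calculation follows Drees et al. (2015) and Kulik et al. (2019). The contribution is to show that these devices suffice.

As in the limit theory of Davis et al., let $(X_t)_{t\in\mathbb Z}$ be nonnegative, stationary and regularly varying with index $\alpha>0$. Thus, given $X_0>u$, the finite-dimensional distributions of $(X_t/u)_t$ converge as $u\to\infty$ to those of a *tail process* $(Y_t)_t$. The *spectral tail process* is $\Theta_t=Y_t/Y_0$. By Basrak and Segers (2009, Theorem 3.1), $Y_0$ is Pareto($\alpha$) and independent of $(\Theta_t)_t$, and the time-change formula
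$$
\mathrm E[h(\Theta_t);\,\Theta_{-k}>0]=\mathrm E[\Theta_k^\alpha\, h(\Theta_{k+t}/\Theta_k);\,\Theta_k>0] \tag{1.1}
$$
holds for $k,t\in\mathbb Z$ and measurable $h\ge0$. We write $F_t$ for the distribution function of $\Theta_t$ and put $\bar F_t=1-F_t$.

Section 2 defines the estimators. Section 3 states the results and compares them with the original formulation, for which we refer to arXiv:1604.00954. All proofs are in Section 4.

## 2 Methodology

### 2.1 Estimators

Fix a maximal lag $\tilde t$ and let $T=\{\pm1,\dots,\pm\tilde t\}$. For thresholds $u_n$, put $v_n=\mathrm P[X_0>u_n]$ and $\kappa_n=(nv_n)^{1/2}$, and let
$$
X_{n,i}=u_n^{-1}(X_{i-\tilde t},\dots,X_{i+\tilde t})\mathbf 1(X_i>u_n),\qquad Y^{(k)}=(Y_{k-\tilde t},\dots,Y_{k+\tilde t}).
$$
All functions of $z=(z_{-\tilde t},\dots,z_{\tilde t})\in[0,\infty)^{2\tilde t+1}$ below are zero for $z_0\le1$. For $z_0>1$, define
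$$
\phi_0(z)=\log z_0,\quad \phi_1(z)=1,\quad \phi^t_{2,x}(z)=\mathbf 1(z_t>xz_0),\quad
\psi^t_{a,y}(z)=\Big(\frac{z_{-t}}{z_0}\Big)^a\mathbf 1(z_0>yz_{-t}).
$$
Set $\phi^t_{3,y}=\psi^t_{\alpha,y}$ and $g=\max(\phi_0,\phi_1)$. Let $\mathrm P_n$ and $\mathrm E_n$ denote probability and expectation given $X_0>u_n$. We use three probability measures:
$$
\hat\mu_n(f)=\frac{\sum_{i=1}^nf(X_{n,i})}{\sum_{i=1}^n\phi_1(X_{n,i})},\qquad
\mu_n(f)=\mathrm E_n f(X_{n,0}),\qquad \mu(f)=\mathrm E f(Y^{(0)}).
$$

The Hill-type estimator is $\hat\alpha_n=1/\hat\mu_n(\phi_0)$, and its pre-asymptotic target is $\alpha_n=1/\mu_n(\phi_0)$. Clearly $\mu(\phi^t_{2,x})=\bar F_t(x)$, and (1.1) with $k=-t$ gives $\mu(\phi^t_{3,y})=\bar F_t(y)$. The *forward* and *backward estimators* are accordingly
$$
\hat F^{\mathrm f}_{n,t}(x)=1-\hat\mu_n(\phi^t_{2,x}),\qquad
\hat F^{\mathrm b}_{n,t}(y)=1-\hat\mu_n(\psi^t_{\hat\alpha_n,y}).
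$$

### 2.2 Resampling

For a block length $r_n$, let $m_n=\lfloor n/r_n\rfloor$, $I_j=\{(j-1)r_n+1,\dots,jr_n\}$ and $B_j(f)=\sum_{i\in I_j}f(X_{n,i})$. Let $\xi_1,\xi_2,\dots$ be iid with mean 0 and variance 1, independent of the data. The multiplier block bootstrap (Drees, 2015) replaces $\hat\mu_n$ by
$$
\hat\mu_n^*(f)=\frac{\sum_{j=1}^{m_n}(1+\xi_j)B_j(f)}{\sum_{j=1}^{m_n}(1+\xi_j)B_j(\phi_1)}.
$$
This defines $\hat\alpha_n^*$, $\hat F^{*\mathrm f}_{n,t}$ and $\hat F^{*\mathrm b}_{n,t}$. An estimator may be given any value on the asymptotically negligible event where its formula is undefined.

## 3 Large-sample theory

### 3.1 Asymptotic normality of the estimators

With $\mathcal B_{n,i}^j=\sigma(X_{n,i},\dots,X_{n,j})$, the mixing coefficients are
$$
\beta_{n,k}=\sup_{1\le i\le n-k-1}\mathrm E\Big[\sup_{B\in\mathcal B_{n,i+k+1}^n}\big|\mathrm P[B\mid\mathcal B_{n,1}^i]-\mathrm P[B]\big|\Big].
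$$
The conditions involve a number $x_0\ge0$ and integer sequences $l_n,r_n$.

**(A)** For $t\in T$, the law of $\Theta_t$ has no atom in $[x_0,\infty)$.

**(B)** $l_n\to\infty$, $l_n=o(r_n)$, $r_n=o(\kappa_n)$, $r_nv_n\to0$ and $\beta_{n,l_n}n/r_n\to0$.

**(C)** There are bounds $s_n(k)\ge \mathrm E_n[g(X_{n,0})g(X_{n,k})]$, $1\le k\le r_n$, with limits $s_\infty(k)$, such that $\sum_{k=1}^{r_n}s_n(k)\to\sum_{k=1}^\infty s_\infty(k)<\infty$.

Let $Z$ be a centered Gaussian process with covariance function
$$
c(f,h)=\sum_{k\in\mathbb Z}\mathrm E[f(Y^{(0)})h(Y^{(k)})].
$$
With $D_t(y)=\mathrm E[\log\Theta_t;\,\Theta_t>y]$, put
$$
\begin{aligned}
G^{\mathrm f}_t(x)&=Z(\phi^t_{2,x})-\bar F_t(x)Z(\phi_1),\\
G^{\mathrm b}_t(y)&=Z(\phi^t_{3,y})-\bar F_t(y)Z(\phi_1)+\big(\alpha^2Z(\phi_0)-\alpha Z(\phi_1)\big)D_t(y).
\end{aligned}
$$

**Theorem 3.1.** *Assume (A), (B) and (C), and let $y_0\ge x_0$ be positive.*

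*(i) Jointly in $t\in T$, as processes indexed by $x\ge x_0$ and $y\ge y_0$,*
$$
\kappa_n\begin{pmatrix}\hat F^{\mathrm f}_{n,t}(x)-\{1-\mu_n(\phi^t_{2,x})\}\\ \hat F^{\mathrm b}_{n,t}(y)-\{1-\mu_n(\psi^t_{\alpha_n,y})\}\end{pmatrix}
\xrightarrow{d}\begin{pmatrix}G^{\mathrm f}_t(x)\\ G^{\mathrm b}_t(y)\end{pmatrix} \tag{3.1}
$$
*in the supremum norm, and the limit is tight.*

*(ii) One may replace $\alpha_n$ by $\alpha$ in (3.1) if and only if*
$$
\kappa_n\max_{t\in T}\sup_{y\ge y_0}\big|\mu_n(\psi^t_{\alpha_n,y}-\psi^t_{\alpha,y})\big|\to0. \tag{3.2}
$$
*This holds in particular if $\kappa_n(\alpha_n-\alpha)\to0$.*

Since the limit is tight, suitable versions converge uniformly almost surely (van der Vaart and Wellner, 1996, Theorem 1.10.4). Corollary 3.2 of Davis et al. is an immediate consequence of the theorem.

**Corollary 3.2.** *Suppose in addition that $\mu_n(f)-\mu(f)=o(\kappa_n^{-1})$ uniformly over*
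$$
\mathcal F=\{\phi_0,\phi_1,\phi^t_{2,x},\phi^t_{3,y}:t\in T,\ x\ge x_0,\ y\ge y_0\}.
$$
*Then (3.1) holds with the centerings $F_t(x)$ and $F_t(y)$.*

Davis et al. also assume that, for some $\delta>0$,
$$
\sum_{k=1}^{r_n}\Big(\mathrm E_n\big[\{\phi_0(X_{n,0})\phi_0(X_{n,k})\}^{1+\delta}\big]\Big)^{1/(1+\delta)}=O(1). \tag{3.3}
$$
We do not need this condition. Their statement differs from Theorem 3.1(i) in three further details.

- **(a)** It centers with $\alpha$ instead of $\alpha_n$, without a condition on the bias of $\hat\alpha_n$. Part (ii) proves that version in every case where it is true under (A)–(C).
- **(b)** It lists only positive lags in (A), although the conclusion covers both signs. Drees and Knežević (2020) state (A) for both signs.
- **(c)** It has $\phi_0(X_{n,0})$ instead of $g(X_{n,0})$ in (C). The factor $g$ is the one in condition (C′) of Drees et al. (2015), to whose arguments the original proof refers. Remark 4.3 shows that our (C) asks no more than that proof requires.

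These details have to be corrected whatever the method of proof.

**Proposition 3.3.** *Theorem 3.1(i) becomes false if any one of the variants (a), (b), (c) is adopted, even when (3.3) is assumed.*

### 3.2 Consistency of the multiplier block bootstrap

**Theorem 3.4.** *Under the conditions of Theorem 3.1, fix $x\ge x_0$ and $y\ge y_0$. Given the data, the law of*
$$
\kappa_n\big(\hat F^{*\mathrm f}_{n,t}(x)-\hat F^{\mathrm f}_{n,t}(x),\ \hat F^{*\mathrm b}_{n,t}(y)-\hat F^{\mathrm b}_{n,t}(y)\big)_{t\in T}
$$
*converges weakly in probability to that of $(G^{\mathrm f}_t(x),G^{\mathrm b}_t(y))_{t\in T}$.*

Suppose that the bias condition of Corollary 3.2 holds and that the limit variances are positive. The limiting distribution function is then continuous. Hence the uniform distance between the bootstrap distribution function and that of the scaled estimation errors tends to zero in probability. Davis et al. state this conclusion in their Theorem 3.3 without the two provisos; we claim it only with them.

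## 4 Proofs

We drop the index $n$ from $l,r,m,v,\kappa$ and write $\|\cdot\|$ for the supremum norm. Besides Lindeberg's central limit theorem, we use two textbook facts.

*Lévy's inequality.* If $R_1,\dots,R_m$ are the partial sums of independent symmetric variables, then $\mathrm P[\max_k|R_k|>\lambda]\le2\,\mathrm P[|R_m|>\lambda]$.

*The partition criterion* (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). Processes with bounded paths converge weakly in the supremum norm to a tight limit if and only if two conditions hold. First, their finite-dimensional distributions converge. Second, for all $\lambda,\eta>0$ there is a finite partition of the index set such that, for large $n$, the outer probability of an oscillation above $\lambda$ on some cell is at most $\eta$.

The following lemma takes the place of the entropy theory.

**Lemma 4.1.** *Let $V_1,\dots,V_m$ be independent processes on an interval, with nonnegative, nonincreasing, right-continuous paths. Let $p\in\{2,4\}$ and suppose that each $W_j=\|V_j\|$ has a finite $p$th moment. Then*
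$$
\mathrm E\Big\|\sum_j(V_j-\mathrm EV_j)\Big\|^p\le96\,\mathrm E\Big(\sum_jW_j^2\Big)^{p/2}.
$$

*Proof.* Take independent copies $V_j'$ and independent fair signs $\varepsilon_j$. By Jensen's inequality and symmetry, the left side is at most
$$
\mathrm E\Big\|\sum_j\varepsilon_j(V_j-V_j')\Big\|^p\le2^p\,\mathrm E\Big\|\sum_j\varepsilon_jV_j\Big\|^p.
$$
Now fix the paths $V_j$. Take independent uniform variables $U_j$ on $(0,1)$ and put $A_x=\{j:U_jW_j<V_j(x)\}$, so that
$$
\sum_j\varepsilon_jV_j(x)=\mathrm E_U\sum_{j\in A_x}\varepsilon_jW_j .
$$
The sets $A_x$ are nested. They are therefore initial segments of one ordering of $\{1,\dots,m\}$, which does not depend on the signs. Jensen's and Lévy's inequalities give
$$
\mathrm E_\varepsilon\Big\|\sum_j\varepsilon_jV_j\Big\|^p
\le \mathrm E_U\mathrm E_\varepsilon\sup_x\Big|\sum_{j\in A_x}\varepsilon_jW_j\Big|^p
\le2\,\mathrm E_\varepsilon\Big|\sum_j\varepsilon_jW_j\Big|^p\le6\Big(\sum_jW_j^2\Big)^{p/2}.\qquad\square
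$$

Let $\mathcal G$ be the linear space of measurable functions that are bounded in modulus by a multiple of $g$ and are almost surely continuous at each $Y^{(k)}$. Since $Y_0$ is atomless and independent of $\Theta_k$, we have $\mathrm P[Y_k=1]=0$, so $\phi_0,\phi_1,g\in\mathcal G$.

If $x$ is not an atom of $\Theta_t$, then (1.1) with $h=\mathbf 1_{\{x\}}$ gives $\mathrm P[Y_k>0,\,Y_{k+t}=xY_k]=0$ for all $k$. Hence $\phi^t_{2,x}\in\mathcal G$. The same fact with $k-t$ in place of $k$ shows that $\psi^t_{a,y}$ and $\dot\psi^t_{a,y}=\partial_a\psi^t_{a,y}$ belong to $\mathcal G$ if $a,y>0$ and $y$ is not an atom of $\Theta_t$.

Write $S_b(f)=\sum_{i=1}^bf(X_{n,i})$.

**Lemma 4.2.** *Assume (B) and (C), and let $f,h\in\mathcal G$.*

*(a) $\mu_n(f)\to\mu(f)$.*

*(b) The series $c(f,h)$ converges absolutely, and $(bv)^{-1}\mathrm E[S_b(f)S_b(h)]\to c(f,h)$ whenever $b=b_n\to\infty$ and $b\le r$.*

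*(c) $\lim_{M\to\infty}\limsup_n\,(rv)^{-1}\mathrm E[S_r(g)^2;\,S_r(g)>M]=0$.*

*Proof.* Put $g_i=g(X_{n,i})$. By regular variation there is $q<1$ with $\mathrm P[X_0>eu]\le q\,\mathrm P[X_0>u]$ for large $u$. For large $n$, it follows that $\mathrm P_n[g_0>j]\le q^j$ for all $j\in\mathbb N$. By Cauchy–Schwarz and stationarity,
$$
\mathrm E_n(g_0g_k)^2=v^{-1}\mathrm E[g_0^2g_k^2]\le\mathrm E_ng_0^4=O(1). \tag{4.1}
$$
The continuous mapping theorem and uniform integrability now give
$$
\mathrm E_n[f(X_{n,0})h(X_{n,k})]\to\mathrm E[f(Y^{(0)})h(Y^{(k)})]
$$
for each $k$. The case $k=0$, $h=\phi_1$ is (a). By stationarity,
$$
\frac{\mathrm E[S_b(f)S_b(h)]}{bv}=\sum_{|k|<b}\Big(1-\frac{|k|}b\Big)\mathrm E_n[f(X_{n,0})h(X_{n,k})]. \tag{4.2}
$$
Since $\mathrm E_n[g_0g_{-k}]=\mathrm E_n[g_0g_k]$, condition (C) yields
$$
\limsup_n\sum_{L<|k|\le r}\mathrm E_n[g_0g_k]\le2\sum_{k>L}s_\infty(k)\to0,\qquad L\to\infty. \tag{4.3}
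$$
This controls the tails of (4.2) and of the limiting series, which proves (b).

For (c), let $H_i=g_i\sum_{|k|\le r}g_{i+k}$. By (4.1) and (4.3), under $\mathrm P_n$ the variable $H_0$ is the sum of a term bounded in $L^2$ and a nonnegative term whose mean is eventually as small as we please. Hence $\lim_M\limsup_n\mathrm E_n[H_0;H_0>M]=0$. If $1\le i\le r$ and $g_i\neq0$, then $g_i\ge1$, so $S_r(g)\le g_iS_r(g)\le H_i$. Therefore
$$
\mathrm E[S_r(g)^2;S_r(g)>M]\le\sum_{i=1}^r\mathrm E[H_i;H_i>M]=rv\,\mathrm E_n[H_0;H_0>M].\qquad\square
$$

*Remark 4.3.* The proof of Proposition 6.1 of Davis et al. asserts convergence of the block covariances to $c$. In particular, (4.2) must tend to $c(f,f)<\infty$ for $b=r$ and $f=h=\phi_0+\phi_1\ge g$. Its terms are nonnegative and converge individually, with or without (C), so its tails are asymptotically negligible. The weights are at least $1/2$ for $|k|\le r/2$. Thus that assertion implies our (C) with $\lfloor r/2\rfloor$ in place of $r$, a change that preserves (B).

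Now consider the empirical process
$$
Z_n(f)=\kappa^{-1}\sum_{i=1}^n\{f(X_{n,i})-\mathrm Ef(X_{n,i})\}.
$$

**Proposition 4.4.** *Assume (B) and (C).*

*(a) The finite-dimensional distributions of $Z_n$ on $\mathcal G$ converge to those of $Z$.*

*(b) Let $f\in\mathcal G$ be bounded. Let $0\le f_x\le f$ be measurable functions, nonincreasing and right-continuous in a parameter $x$ that ranges over an interval. Then*
$$
\limsup_n\mathrm P\big[\sup_x|Z_n(f_x)|>\lambda\big]\le96\,c(f,f)^2/\lambda^4,\qquad\lambda>0.
$$

*(c) If (A) holds too, then $Z_n\xrightarrow{d}Z$ in $\ell^\infty(\mathcal F)$, and the limit is tight.*

*Proof.* We begin with the standard reduction to independent blocks (Eberlein, 1984). Take at most $m$ blocks of the $X_{n,i}$, separated by at least $l$ indices. Condition on the first $j-1$ blocks. By the definition of $\beta_{n,l}$, replacing the $j$th block by an independent copy changes the law of the first $j$ blocks by at most $\beta_{n,l}$ on any event. By induction, the joint law differs from the product of its marginals by at most $m\beta_{n,l}\to0$. Such blocks may thus be treated as independent when we compute limits of probabilities.

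Write $Z_n=Z_n'+Z_n''+Z_n'''$. The first term collects the first $r-l$ indices of every $I_j$, the second collects the last $l$, and the third collects the indices beyond $mr$. The third is negligible, because
$$
\sup_{|f|\le g}|Z_n'''(f)|\le\kappa^{-1}\sum_{mr<i\le n}(g_i+\mathrm Eg_i)
$$
and the right side has mean $O(rv/\kappa)$. The reduction applies separately to $Z_n'$ and to $Z_n''$.

(a) Let $f\in\mathcal G$. The squared block means contribute $O(m(rv)^2/\kappa^2)=o(1)$ to the variances. For independent blocks, Lemma 4.2(b) therefore gives $\operatorname{var}Z_n'(f)\to c(f,f)$ and $\operatorname{var}Z_n''(f)=O(l/r)\to0$. The block means tend to zero and $\kappa\to\infty$, so Lemma 4.2(c) gives the Lindeberg condition for $Z_n'(f)$. Hence $Z_n(f)\xrightarrow{d}N(0,c(f,f))$. Since $\mathcal G$ is linear, the Cramér–Wold device applies.

(b) Apply Lemma 4.1 with $p=4$ to $m$ independent copies of $x\mapsto S_b(f_x)/\kappa$. Their norms are dominated by copies of $W=S_b(f)/\kappa$, and $W\le r\|f\|/\kappa\to0$. The resulting bound on the fourth moment is at most
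$$
96\{(m\mathrm EW^2)^2+m\mathrm EW^4\}\le96\{(m\mathrm EW^2)^2+o(1)\,m\mathrm EW^2\}.
$$
This tends to $96\,c(f,f)^2$ for $b=r-l$ and to $0$ for $b=l$. Markov's inequality gives the claim.

(c) It suffices to verify the partition condition for each of the families $(\phi^t_{2,x})_{x\ge x_0}$ and $(\phi^t_{3,x})_{x\ge y_0}$. Denote the family by $(f_x)$ and its largest member by $f$, which is bounded. Put $f_\infty=0$.

By (A) and dominated convergence,
$$
c(f_x,f)=\mathrm E\Big[f_x(Y^{(0)})\sum_kf(Y^{(k)})\Big]
$$
decreases continuously to $0$ as $x\to\infty$. Given $\delta>0$, we can thus divide the parameter range into finitely many intervals $[w_{i-1},w_i)$, the last endpoint being $\infty$, such that $\Delta_i=f_{w_{i-1}}-f_{w_i}$ satisfies $c(\Delta_i,f)\le\delta$. As $0\le\Delta_i\le f$ and $\sum_i\Delta_i=f$,
$$
\sum_ic(\Delta_i,\Delta_i)^2\le\sum_ic(\Delta_i,f)^2\le\delta\,c(f,f).
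$$
On the $i$th interval, apply (b) to $f_x-f_{w_i}\le\Delta_i$. Summing over $i$ gives
$$
\limsup_n\mathrm P\Big[\max_i\sup_{w_{i-1}\le x<w_i}|Z_n(f_x)-Z_n(f_{w_i})|>\lambda\Big]\le96\,\delta\,c(f,f)/\lambda^4 .
$$
Since $\delta$ is arbitrary, the partition criterion applies. $\square$

*Proof of Theorem 3.1.* All limits and remainders below are uniform in $x\ge x_0$ and $y\ge y_0$.

*Means.* As $n\to\infty$ and $a\to\alpha$,
$$
\mu_n(\phi^t_{2,x})\to\bar F_t(x),\qquad\mu_n(\psi^t_{a,y})\to\bar F_t(y),\qquad\mu_n(\dot\psi^t_{a,y})\to-D_t(y). \tag{4.4}
$$
For $a=\alpha$, pointwise convergence follows from Lemma 4.2(a) and from (1.1) with $k=-t$. It is uniform because the functions are monotone in $x$ or $y$, with continuous limits that vanish at infinity. Here the positive and negative parts of $\dot\psi^t_{\alpha,y}$ are treated separately. The extension to $a\to\alpha$ holds because $\rho^a$ and $\rho^a\log\rho$ are uniformly continuous in $(a,\rho)\in[\alpha/2,2\alpha]\times[0,1/y_0]$. Note that $D_t$ is bounded.

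*The exponent.* Put $\chi_w(z)=\mathbf 1(z_0>wz_{-t},\,z_0>1)\le\phi_1(z)$. For every $a>0$,
$$
\psi^t_{a,y}=\int_y^\infty aw^{-a-1}(\chi_y-\chi_w)\,dw,
$$
and consequently
$$
|Z_n(\psi^t_{a,y})-Z_n(\phi^t_{3,y})|\le2\sup_{w\ge y_0}|Z_n(\chi_w)|\int_{y_0}^\infty|aw^{-a-1}-\alpha w^{-\alpha-1}|\,dw. \tag{4.5}
$$
The supremum is $O_P(1)$ by Proposition 4.4(b), and the integral tends to $0$ as $a\to\alpha$. The bound holds pathwise for all $a$ at once, so $a$ may be random.

*Linearization.* The definitions give the identity
$$
\kappa(\hat\mu_n-\mu_n)(f)=\frac{Z_n(f)-\mu_n(f)Z_n(\phi_1)}{1+Z_n(\phi_1)/\kappa}, \tag{4.6}
$$
whose denominator tends to 1 in probability. Taking $f=\phi^t_{2,x}$, we get
$$
\kappa(\hat\mu_n-\mu_n)(\phi^t_{2,x})=Z_n(\phi^t_{2,x})-\bar F_t(x)Z_n(\phi_1)+o_P(1). \tag{4.7}
$$
Taking $f=\phi_0$ and using $\mu_n(\phi_0)\to1/\alpha$, we find that $\hat\alpha_n\to\alpha$ in probability and
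$$
\kappa(\hat\alpha_n-\alpha_n)=-\hat\alpha_n\alpha_n\,\kappa(\hat\mu_n-\mu_n)(\phi_0)=\alpha Z_n(\phi_1)-\alpha^2Z_n(\phi_0)+o_P(1).
$$
Finally,
$$
\begin{aligned}
\kappa\{\hat\mu_n(\psi^t_{\hat\alpha_n,y})-\mu_n(\psi^t_{\alpha_n,y})\}
&=\kappa(\hat\mu_n-\mu_n)(\psi^t_{\hat\alpha_n,y})+\kappa\int_{\alpha_n}^{\hat\alpha_n}\mu_n(\dot\psi^t_{a,y})\,da\\
&=Z_n(\phi^t_{3,y})-\bar F_t(y)Z_n(\phi_1)\\
&\qquad+\{\alpha^2Z_n(\phi_0)-\alpha Z_n(\phi_1)\}D_t(y)+o_P(1),
\end{aligned} \tag{4.8}
$$
by (4.4)–(4.6) for the first term and by (4.4) for the integral.

The left sides of (4.7) and (4.8) are the negatives of the processes in (3.1). Up to $o_P(1)$, the right sides form a bounded linear image of $Z_n\in\ell^\infty(\mathcal F)$. Since $-Z$ has the same law as $Z$, part (i) follows from Proposition 4.4(c).

For (ii), changing $\alpha_n$ to $\alpha$ adds a deterministic function $d_n$ to the process, and (3.2) says that $\|d_n\|\to0$. This is clearly sufficient. Conversely, suppose that both processes have the same limit. Then $d_n\to0$ pointwise. The partition criterion, applied to both processes, gives finite partitions on whose cells $d_n$ eventually oscillates arbitrarily little, so $\|d_n\|\to0$. The last assertion follows from the boundedness of $\dot\psi^t_{a,y}$ for $a$ near $\alpha$. $\square$

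The proof of the main theorem is now complete. It remains to treat the bootstrap and the counterexamples.

*Proof of Theorem 3.4.* Put $Z_n^*(f)=\kappa^{-1}\sum_j\xi_jB_j(f)$ and $Q_n(f)=\kappa^{-2}\sum_jB_j(f)^2$. For $f\in\mathcal G$, Lemma 4.2(b) gives $\mathrm EQ_n(f)\to c(f,f)$. By Lemma 4.2(c), the terms with $|B_j(f)|>M$ contribute arbitrarily little to this mean when $M$ is large. The other terms, summed separately over odd and even $j$, may be treated as independent. Each of these two sums then has variance at most $M^2\kappa^{-2}\mathrm EQ_n(f)\to0$. Thus $Q_n(f)\to c(f,f)$ in probability.

Lemma 4.2(c) and a union bound also give $\tau_n=\max_j|B_j(f)|/\kappa\to0$ in probability. Given the data, $Z_n^*(f)$ has variance $Q_n(f)$, and its Lindeberg sum at level $\epsilon$ is at most
$$
Q_n(f)\,\mathrm E_\xi[\xi_1^2;\,\tau_n|\xi_1|>\epsilon]=o_P(1).
$$
Apply Lindeberg's theorem along almost surely convergent subsequences, with covariances obtained by polarization. The conditional finite-dimensional laws of $Z_n^*$ then converge in probability to those of $Z$.

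With probability at least $1-rv$, none of $X_{mr+1},\dots,X_n$ exceeds $u_n$. In that case
$$
\kappa(\hat\mu_n^*-\hat\mu_n)(f)=\frac{Z_n^*(f)-\hat\mu_n(f)Z_n^*(\phi_1)}{1+\{Z_n(\phi_1)+Z_n^*(\phi_1)\}/\kappa},
$$
which is the analogue of (4.6). By (4.6), $\hat\mu_n(f)\to\mu(f)$ in probability for $f\in\mathcal G$. So for fixed $x$ and $y$, (4.4) holds in probability with $\hat\mu_n$ in place of $\mu_n$.

Inequality (4.5) holds for $Z_n^*$ too. Since $\mathrm E\xi_1^+=\mathrm E\xi_1^-$, Lemma 4.1 with $p=2$, applied conditionally to $w\mapsto\xi_j^\pm B_j(\chi_w)/\kappa$, gives
$$
\mathrm E_\xi\sup_{w\ge y_0}|Z_n^*(\chi_w)|^2\le192\,Q_n(\phi_1)=O_P(1).
$$
These are all the inputs of the linearization. Hence (4.7) and (4.8) hold at $x$ and $y$ with $(\hat\mu_n^*,\hat\mu_n,\hat\alpha_n^*,\hat\alpha_n,Z_n^*)$ in place of $(\hat\mu_n,\mu_n,\hat\alpha_n,\alpha_n,Z_n)$. By Markov's inequality, the remainders are also negligible conditionally on the data, in probability. $\square$

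*Proof of Proposition 3.3.* Take $\tilde t=1$, and let $\eta_i$ be iid Pareto(1) variables. In (a) and (b), take $x_0=y_0=1$, $u_n=n^{1/4}$, $l=\lceil\log n\rceil$ and $r=l^2$. Both series will be 1-dependent, so (B) holds. For $k\ge2$, the product moments in (C) and (3.3) are $O(v)$, and for $k=1$ they are bounded by (4.1). Thus (C) holds, and so does (3.3) with $\delta=1$.

(a) Let the $X_i$ be iid with $\mathrm P[X_0>x]=(1+\log x)/x$ for $x\ge1$. Then $\alpha=1$ and $\Theta_{\pm1}=0$, and integration gives $1-\alpha_n=1/(2+\log u_n)$. For $\rho=X_{-1}/X_0<1$,
$$
\rho^{\alpha_n}-\rho\ge(1-\alpha_n)\rho\log(1/\rho).
$$
The event $\{X_{-1}\le2,\ X_0\le2u_n\}$ has $\mathrm P_n$-probability bounded away from zero. On it, $1/(2u_n)\le\rho\le2/u_n$, so the right side is eventually at least $1/(4u_n)$. Since $\kappa/u_n\ge n^{1/8}$, condition (3.2) fails at $t=y=1$.

(b) Let $X_i=\max(\eta_i,\eta_{i-1}/2-1)$. Then $(\Theta_{-1},\Theta_1)$ equals $(0,1/2)$ with probability $2/3$ and $(2,0)$ with probability $1/3$, while $\Theta_k=0$ for $|k|\ge2$. So (A) holds for $t=1$, and the asserted limit $G^{\mathrm f}_{-1}(2)$ is zero.

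However, $X_0=\eta_{-1}/2-1$ implies $X_{-1}>2X_0$. Hence $\mu_n(\phi^{-1}_{2,2})$ and $\mu_n(\phi^{-1}_{2,3/2})$ both tend to $1/3$. By the finite range of dependence, $Z_n(\phi^{-1}_{2,3/2}-\phi^{-1}_{2,2})\to0$ in $L^2$. By (4.6), the forward process at $(t,x)=(-1,2)$ is therefore $-Z_n(h)+o_P(1)$, where $h=\phi^{-1}_{2,3/2}-\phi_1/3\in\mathcal G$. Its limit is normal with variance
$$
c(h,h)=\tfrac23\big(-\tfrac13\big)\big(-\tfrac13+\tfrac12\cdot\tfrac23\big)+\tfrac13\cdot\tfrac23\big(\tfrac23-\tfrac13\big)=\tfrac2{27}>0.
$$

(c) We insert long runs just above the threshold, where $\phi_0$ is almost zero. Let $a_j=2^{j^2}$ and $p_j=1/(j^2a_j)$. Independently for all $j\ge1$ and $s\in\mathbb Z$, and independently of $(\eta_i)$, place with probability $p_j$ a run of height $a_j$ on $\{s,\dots,s+j-1\}$. Let $X_i$ be the maximum of $\eta_i$ and the heights of the runs covering $i$. A run higher than $u$ covers a given site with probability $o(1/u)$. Hence $\alpha=1$ and $\Theta_k=0$ for $k\ne0$. With $x_0=y_0=1/2$, condition (A) holds and $G_1^{\mathrm f}(1/2)=0$.

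Choose $J$ with $a_J\le n^{1/2}<a_{J+1}$, and put $u_n=a_J-1$, $l=\lceil n^{1/16}\rceil$ and $r=l^2$. Then $v\sim1/a_J=n^{-1/2+o(1)}$. Deleting all runs longer than $l/2$ makes $\beta_{n,l}$ vanish and changes the sample with probability $O(n2^{-l^2/4})$. So $\beta_{n,l}=O(n2^{-l^2/4})$, and (B) holds.

Let $0\le f,h\le g^2$ be functions of $z_0$ alone. Bound the value of each at a maximum by the sum of its values at the competing terms. For $k\ge1$, the only dependence between the sums at sites $0$ and $k$ comes from runs covering both. Thus, uniformly in $k\ge1$,
$$
\mathrm E_n[f(X_{n,0})h(X_{n,k})]\le O(v)+\sum_{j\ge J,\ j>k}\frac{a_J}{ja_j}\,(fh)(a_j/u_n).
$$
Here $\phi_0(a_J/u_n)=O(v)$ and $g(a_J/u_n)=1$. For $j>J$, we have $g(a_j/u_n)\le j^2$ and $a_J/a_j\le2^{-j}$. Also $r\sqrt v\to0$. Summing over $1\le k\le r$ gives three conclusions.

- For $(f,h)=(\phi_0,g)$, the sum tends to zero. So variant (c) of (C) holds.
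- For $f=h=\phi_0^2$, the sum of the square roots tends to zero. So (3.3) holds with $\delta=1$.
- For $f=h=g$, the sum is bounded. So $\mathrm ES_b(g)^2=O(bv)$ for $b\le r$.

By the last bound and the block decomposition, the short blocks are negligible and $Z_n(\phi_1)=O_P(1)$.

Now let $f=\phi^1_{2,1/2}$ and $b=r-l$. A whole run of height $a_J$ lies in $\{1,\dots,b\}$ with probability $(1+o(1))bp_J$. Independently, with probability tending to one, no $\eta_i$ or run in this block exceeds $a_J$. On both events $S_b(f)\ge J-1$, so $\mathrm ES_b(f)^2\ge(1+o(1))bv$. Since $S_b(f)\le r=o(\kappa)$, Lindeberg's theorem shows that $Z_n(f)$ has, along a subsequence, a normal limit with variance at least 1. As $\mu_n(f)\to0$, identity (4.6) gives the same limit for the forward process at $(t,x)=(1,1/2)$. This contradicts $G_1^{\mathrm f}(1/2)=0$. $\square$
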